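# The Value of Global Information in PageRank

Claude

*Autonomous unpublished manuscript*

## Abstract

How much must one know about a graph as a whole before two of its nodes can be ranked by PageRank through local exploration? We study Monte Carlo algorithms that know the size $n$ of a directed graph and can ask for the parents and children of any node they have discovered. The damping factor, the score separation and the confidence are constants.

Given $b\le n^{2/3}$ random nodes, $O(n\sqrt{\log(2b)/b})$ local queries suffice, even if each random node is replaced by an adversary with probability $0.99$. Nothing is substantially more useful than such corrupted samples. For $b\le n^{2/3}/\ln^5 n$, an algorithm given $b$ arbitrary words, computed from the entire graph before the targets are chosen, still needs $\Omega(n/(\sqrt b\log^2 n))$ local queries.

We also determine the cost under every primitive that draws independent nodes from a distribution not depending on the arcs. It is $\tilde\Theta(\sqrt{ns})$, where $s$ is the least integer such that every $s$ nodes have total probability at least $1/\sqrt{ns}$. Finally, with no global access and all scores below a known bound $p$, the cost is $o(n)$ if and only if $p=o(1)$.

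## 1 Introduction

Consider a crawler that has to decide which of two pages has the larger PageRank. Bressan, Peserico and Pretto [4] showed that if it can only follow links, forwards or backwards, it may need $\Omega(n)$ queries. If it can also jump to uniformly random nodes, the cost drops to $\tilde\Theta(n^{2/3})$ [4, 5]. Some global information is therefore indispensable, but these results do not say how much, or of what kind. Can a few jumps help? Must they be uniform? Would a precomputed summary of the graph be worth more?

We show that, up to logarithmic factors and over essentially the whole range $b\le n^{2/3}$, **$b$ words of global information reduce the local cost to $n/\sqrt b$, whether they are badly corrupted random samples or the best possible summary of the graph.** Throughout the introduction we rank two nodes, with constant damping factor, separation and confidence. A local query returns all the neighbours of a discovered node, and $n$ is known.

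On the algorithmic side, we prove that global access is needed only to learn the *names* of the high-scoring nodes. Given any list $B$ containing the nodes of score above a known $p$, a strictly local algorithm approximates the score of any node with $|B|+O(n\sqrt{p\ln(e/p)})$ queries. The list carries no scores and may contain arbitrary other nodes. It can therefore be built from a sampler with unknown or adversarial bias. For instance, a jump that is uniform with probability $\gamma$ and adversarial otherwise gives total cost $O((n^2\log n/\gamma)^{1/3})$, where only $\gamma$ must be known. A lower bound, matching up to a factor $O(\sqrt{\log n})$, then classifies all the memoryless global queries that ignore the arcs.

Our main lower bound allows global queries to depend on the arcs in any way. A helper reads the whole graph and writes down $b\le n^{2/3}/\ln^5n$ nodes, possibly encoding other data in them. We show that some pair of targets still costs $\Omega(n/(\sqrt b\log^2n))$ local queries. The usual way to handle advice is to bound the cost of solving about $b$ instances together. Here this cannot give more than $n/b$, because $n$ queries solve all instances at once. We use instead an induction over outdegree scales, in which larger and larger groups of executions are shown to miss nodes of smaller and smaller outdegree.

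**Motivations and Related Work.** Local PageRank estimation was introduced by Chen, Gan and Suel [6]. Bar-Yossef and Mashiach [2] gave lower bounds, and an algorithm for graphs with bounded indegree and fast convergence. We use the framework of local and global queries of [4]. Its lower bounds for general models require global queries to be independent of the arcs, and it sets aside the question of what awareness of global properties could buy.

With uniform jumps, the best published upper bound in this model is $O(n^{2/3}\log^{1/3}n)$ [5]. When neighbours are fetched one at a time, the bidirectional method of Lofgren, Banerjee and Goel [10] is optimal in terms of the numbers of nodes and arcs [16], and nearly instance-optimal on a large class of graphs [12]. Thorup, Wang, Wei and Yang [13] improve on it for small indegrees. In all these algorithms, frequencies observed along walks from uniform nodes enter the estimate, so a bias in the sampler becomes a bias in the score. Yet uniform sampling is itself a difficult task in large networks [7].

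Our algorithm uses the backward push of Andersen et al. [1], randomized as in [13, 15]. The closest precedent is [13], from which we take the martingale analysis and the observation that rounding at low-scoring nodes adds little variance. That algorithm substitutes sampled scores at the high-scoring nodes, whereas ours pushes through them and never uses a sampled frequency. Finding those nodes by random walks is standard [3, 5]. To our knowledge, gauging unknown outdegrees through the links of random nodes goes back to [5]; we do it without global queries.

Theorem 3 adapts the "strong ancestor" construction of [4]. The last step of Theorem 5 is the standard union bound over advice strings. See [11, 14] for decision trees and oracles with advice, and [8, 9] for the related systematic data structures. We know of no earlier bounds for local PageRank with biased samplers or with arbitrary advice.

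**Organization of the Paper.** Section 2 fixes the notation, and Section 3 defines the access models and the problem. Section 4 presents the algorithms and Section 5 the lower bounds. Proofs are in the Appendix.

## 2 PageRank

Let $G$ be a directed graph on a set $V$ of $n$ nodes. Let $d(z)$ be the outdegree of $z$, and let $\alpha\in(0,1)$ be the damping factor. A random walk follows a uniform outgoing arc at each step, and vanishes if there is none. Define
$$g(z,u)=\sum_{\tau\ge0}\alpha^\tau\Pr[\text{the walk from }z\text{ is at }u\text{ after }\tau\text{ steps}],\qquad x(u)=\sum_z g(z,u).$$
The PageRank score of $u$ is $P(u)=(1-\alpha)x(u)/n$. This is the convention of [4]; linking dangling nodes to all nodes would only rescale the scores.

Splitting walks at their last arc gives
$$g(z,u)=\mathbf 1[z=u]+\alpha\sum_{w\to u}\frac{g(z,w)}{d(w)},\qquad x(u)=1+\alpha\sum_{w\to u}\frac{x(w)}{d(w)}.\tag{1}$$
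We also have
$$\sum_u g(z,u)\le\frac1{1-\alpha},\qquad x(u)\ge1,\qquad\sum_u x(u)\le\frac n{1-\alpha}.\tag{2}$$

## 3 Local Queries, Global Queries, and Problem Definition

This section describes how the graph is explored (Subsection 3.1), what global information is available (Subsection 3.2), and what must be computed (Subsection 3.3).

### 3.1 Local Queries

The query $links(u)$ returns all the parents and all the children of $u$. It can emulate every local query in the sense of [4], so our lower bounds cover all of those. Note that it does not return the outdegrees of the parents.

As in [4], only *discovered* nodes may be queried. These are the nodes given in input and those appearing in the output of earlier queries.

### 3.2 Global Queries

A global query takes no input and returns one node. We consider three kinds.

* A **blind** query returns an independent sample from a distribution $\mu$ on $V$ that does not depend on the arcs. The query $jump()$ is the case of uniform $\mu$.
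* An **$(s,t)$-covering** query, for integers $1\le s\le n$ and $t\ge1$, has just one guarantee. Conditioned on the past, each set of $s$ nodes contains its output with probability at least $1/t$. Its distribution is otherwise unknown, and an adversary may change it at each call.
* An **omniscient** query returns the next entry of a sequence of nodes, which is an arbitrary, possibly random, function of $G$. The function is designed together with the algorithm, but does not see the targets.

A *$\gamma$-honest jump* returns a uniform node with probability $\gamma$ and an adversarial node otherwise. It is $(s,t)$-covering whenever $\gamma st\ge n$. At the other extreme, $b$ omniscient queries can supply $b$ uniform nodes, the $b$ top-ranking nodes, or any index of $b\lfloor\log_2n\rfloor$ bits.

### 3.3 Local Ranking

Given target nodes and a separation $\epsilon>0$, one must order the targets by score. Two targets whose scores have ratio below $1+\epsilon$ may be ordered either way. The cost is the worst-case number of queries; computation is free. The confidence is the worst-case probability of a correct answer. Algorithms know $n$, and hidden constants depend only on $\alpha$ and $\epsilon$.

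Our algorithms estimate scores within a relative error $\zeta$. Taking $\zeta=\min\{\epsilon,1\}/4$ and medians of repeated runs ranks $k$ targets with confidence $1-\eta$, at $O(k\log(k/\eta))$ times the cost. Our lower bounds concern two targets, and so they also apply to score estimation.

## 4 Algorithms

We first show that a list of high-scoring nodes is enough for local exploration to succeed (Subsections 4.1 and 4.2). We then obtain such a list from any covering query (Subsection 4.3).

### 4.1 Complete Lists

**Definition 1.** A possibly random set $B\subseteq V$ is *$p$-complete* if $P(z)\Pr[z\notin B]\le p$ for every node $z$.

In particular, a fixed set is $p$-complete when it contains all the nodes of score above $p$.

**Theorem 1.** *Let $p\in[1/n,1]$ and $\zeta\in(0,1)$. There is an algorithm that, given $p$, $\zeta$, a node $v$ and a $p$-complete set $B$, returns a $(1\pm\zeta)$-approximation of $P(v)$ with probability at least $4/5$ over $B$ and its own independent coins. It performs no global queries and at most*
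$$|B|+O\big(\zeta^{-1}n\sqrt{p\ln(e/p)}\big)$$
*local queries.*

With $B=\emptyset$, the theorem gives a strictly local algorithm of cost $o(n)$ on graphs whose largest score is known to be $o(1)$, whatever their degrees. The graphs behind the $\Omega(n)$ Monte Carlo bound of [4] contain nodes of constant score. Theorem 1 shows that they must.

### 4.2 DilutedPush

The algorithm unrolls Equation (1) backwards from $v$. It keeps a partial sum $X$ and a weight $W(z)$ for each node. The *residual* of $z$ is $\rho(z)=W(z)/d(z)$, taken as $0$ when $W(z)=0$. Small residuals are dropped at random, and the survivors are scaled up.

The difficulty is that $d(z)$ is unknown until $z$ is queried. We use in its place the number $c(z)$ of *known* children of $z$. This is $d(z)$ if $z$ has been queried, and the number of queried children of $z$ otherwise. Whenever $W(z)>0$ we have $1\le c(z)\le d(z)$.

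For a threshold $r>0$, put $r_z=r$ if $z\notin B$ and $r_z=r/n$ if $z\in B$.

> **Push$(r)$**
>
> 1. Set $X\leftarrow1$. Set $W(z)\leftarrow\alpha$ for each parent $z$ of $v$, and $W(z)\leftarrow0$ for all other nodes.
> 2. While some weight is positive, perform a *step*:
>    * Among the nodes of positive weight, choose $z$ maximizing $W(z)/c(z)$.
>    * Set $w\leftarrow W(z)$, then $W(z)\leftarrow0$ and $q\leftarrow\min\{1,\ w/(c(z)r_z)\}$.
>    * With probability $q$ the step *succeeds*. In that case query $z$, set $y\leftarrow w/(q\,d(z))$, add $y$ to $X$, and add $\alpha y$ to the weight of each parent of $z$.
> 3. Return $X$.

If $c(z)$ is far below $d(z)$, then $z$ looks more important than it is and attracts too many queries. We dilute such nodes by querying a random fraction $\theta$ of everything we discover.

> **DilutedPush$(v,B,\theta)$**
>
> Throughout the execution, each node is *marked* with probability $\theta$ when first discovered, and marked nodes are queried at once. All answers are stored, so no node is queried twice.
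>
> 1. Query $v$ and the nodes of $B$.
> 2. For each power of two $r\in[1/n,\ 2/((1-\alpha)\theta^2)]$, in decreasing order, set $X_r\leftarrow$ Push$(r)$.
> 3. Return $(1-\alpha)X_r/n$ for the last completed call, or $0$ if there is none.
>
> If the number of queries is about to exceed $|B|+1+60\theta n$, go directly to line 3.

The lemmas below refer to the execution without this cutoff. The first bounds the residual that passes through a node.

**Lemma 1.** *Condition on $B$, on all the marks, and on the execution up to the start of some step. The expected total residual removed at a node $z$ during the rest of that call is at most $\sum_u g(z,u)\rho(u)$. Over a whole call it is at most $g(z,v)$.*

The next two control the error.

**Lemma 2.** *Push$(r)$ terminates almost surely, and for every fixed $B$*
$$\mathbb E\,(X_r-x(v))^2\le\sum_z r_z\,x(z)^2\min\Big\{g(z,v),\frac r{1-\alpha}\Big\}.$$

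**Lemma 3.** *For every $\lambda>0$, writing $\ln_+=\max\{\ln,0\}$,*
$$\sum_z x(z)\min\{g(z,v),\lambda\}\le\frac{x(v)}{1-\alpha}\Big(2+\ln_+\frac{\lambda n}{(1-\alpha)x(v)}\Big).$$

The last controls the cost. When a node is queried, either all its marked children were already known, or the query discovers a new marked node. The second case cannot occur often.

**Lemma 4.** *By the end of Push$(r)$, the expected number of queries outside $B\cup\{v\}$ is at most $2\theta n+4x(v)/(\theta r)$.*

### 4.3 Imperfect Jumps

Random walks started from a covering query tend to end at every high-scoring node. They may also end at many other nodes, with any frequencies, but Theorem 1 is indifferent to that. Formally:

**Theorem 2.** *There is an algorithm that, given $v$, $s$, $t$, $\zeta\in(0,1)$ and any $(s,t)$-covering query, returns a $(1\pm\zeta)$-approximation of $P(v)$ with probability at least $3/4$. It performs at most $t$ global queries and*
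$$O\big(t+\zeta^{-1}\sqrt{ns\ln(en/s)}\big)$$
*local queries.*

For $\gamma$-honest jumps with known $\gamma$, take $t=\lceil n/(\gamma s)\rceil$ and balance the two terms. The total cost is
$$O\big((n^2\log n/(\gamma\zeta^2))^{1/3}\big).$$
For constant $\gamma$ and constant confidence, this equals the bound of [5] for perfect jumps. The corruption affects the cost but does not limit the accuracy.

Covering queries can sometimes be emulated locally. Suppose that a $\tau$-step walk from a known node ends at each node with probability at least $\gamma/n$, for known $\tau$ and $\gamma$. The same calculation then gives a strictly local algorithm of cost $O((\tau n^2\log n/(\gamma\zeta^2))^{1/3})$.

## 5 Lower Bounds

We match Theorem 2 for each blind query (Subsection 5.1). We then show that omniscient queries are hardly better than jumps (Subsection 5.2).

### 5.1 All Blind Queries

For a distribution $\mu$ on $V$, let $m(s)$ be the smallest probability of a set of $s$ nodes.

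**Theorem 3.** *There is a constant $s_0=s_0(\alpha,\epsilon)$ such that the following holds for every $\mu$ and every integer $s$ with $s_0\le s\le n/2$. Suppose an algorithm ranks two nodes with confidence $2/3$ on all graphs whose scores are at most $2s/n$, using at most $t$ blind queries with distribution $\mu$ and at most $Q$ local queries. Then $t\,m(s)\ge1/6$ or $Q=\Omega(\sqrt{ns})$, even if the algorithm knows $\mu$.*

Take $t=0$ and $2s_0/n\le p\le1$. Then a strictly local algorithm needs $\Omega(n\sqrt p)$ queries on graphs with scores at most $p$. So Theorem 1 with $B=\emptyset$ is optimal up to a factor $O(\sqrt{\ln(e/p)})$, and the cost is $o(n)$ exactly when $p=o(1)$.

More generally, one number describes the power of a blind query. Let $s^*(\mu)$ be the least $s$ such that $m(s)\ge1/\sqrt{ns}$.

**Theorem 4.** *For every $\mu$, the total cost of ranking two nodes with confidence $2/3$, using $links$ queries and blind queries with distribution $\mu$, is*
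$$\Omega\big(\sqrt{ns^*}\big)\quad\text{and}\quad O\big(\sqrt{ns^*\ln(en/s^*)}\big).$$
*The algorithm needs to know only $s^*$ about $\mu$. In particular, the cost is $o(n)$ if and only if $s^*=o(n)$.*

A sampler that is uniform on 99% of the nodes and misses the rest therefore leaves the cost at $\Theta(n)$. A very skewed sampler, returning the $i$-th node with probability proportional to $i^{-a}$ for a fixed $a\in(1,2)$, reduces it to $\tilde\Theta(n^{(1+a)/3})$.

### 5.2 Omniscient Queries

The instances of Theorem 3 hide a single node, which one omniscient query could reveal. We now hide a node for each of many possible targets, and let the targets share the nodes that serve as decoys. We prove:

**Theorem 5.** *Fix $\alpha\in(0,1)$ and $\epsilon>0$. Let $n$ be sufficiently large and $1\le b\le n^{2/3}/\ln^5n$. Suppose an algorithm ranks any two nodes of any $n$-node graph with confidence $2/3$, using $b$ omniscient queries. Then in the worst case it performs*
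$$\Omega\Big(\frac n{\sqrt b\,\log^2n}\Big)$$
*local queries.*

In the hard graphs the hidden nodes have outdegree $1$, and the decoys have expected outdegrees $1,2,4,\dots,2^h$. The executions on all the targets, taken together, may see the whole graph. However, a group of about $2^{h-j}$ executions sees too little to tell an unqueried node of scale $2^j$ from one of smaller scale. Doubling the group at most doubles the number of nodes of scale at most $2^j$ that it queries, and only about half of these have smaller scale. The count thus stays nearly constant all the way down to scale $1$. At each stage this estimate fails with probability small enough for a union bound over everything the helper could say.

Theorems 2 and 5 together give the trade-off announced in the introduction.

**Theorem 6.** *Fix $\gamma\in(0,1]$ and let $1\le b\le n^{2/3}/\ln^5n$. With $b$ global queries, the number of local queries needed to rank two nodes with confidence $2/3$ is*
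$$\Omega\Big(\frac n{\sqrt b\,\log^2n}\Big)\quad\text{and}\quad O_\gamma\Big(n\sqrt{\frac{\log(2b)}b}\Big),$$
*whether the global queries are omniscient, uniform jumps, or worst-case $\gamma$-honest jumps. In the last two cases the lower bound improves to $\Omega(n/\sqrt b)$.*

Two consequences follow. First, any unbounded number of jumps, however slowly growing, permits an $o(n)$ exploration, and no bounded number does. Second, the $\Omega(n^{2/3})$ bound of [4] on the total cost survives, up to logarithmic factors, when global queries may depend on the arcs.

## 6 Conclusions

For local PageRank ranking with constant parameters, $b$ corrupted random nodes and the best $b$-word summary of the graph have the same worst-case value, up to logarithmic factors, for $b\le n^{2/3}/\ln^5n$.

For the designer of a graph interface, this means that a uniform sampler is unnecessary. A sampler that neglects no large set of nodes is enough. So is a published list of the top $b$ nodes, without scores, since such a list is $(1/b)$-complete. In the above range, no index of that size does substantially better.

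On the theoretical side, three questions remain. Our bounds leave logarithmic gaps. We have not determined the value of a free index much larger than $n^{2/3}$, where the union bound behind Theorem 5 fails. We have also not treated models in which neighbours are fetched one at a time.

## A Appendix

In A.1–A.5 we imagine the marks of all nodes drawn in advance. This does not change the distribution of the execution.

### A.1 Proof of Lemma 1

Let $R(z)$ be the residual removed at $z$ since the conditioning time, and put
$$\Psi=R(z)+\sum_u g(z,u)\rho(u).$$
Consider a step at a node $u$ with residual $\rho$. It adds $\rho\,\mathbf 1[u=z]$ to $R(z)$ and removes $\rho\,g(z,u)$ from the sum. With probability $q$ it then adds
$$\frac\rho q\,\alpha\sum_{w\to u}\frac{g(z,w)}{d(w)}=\frac\rho q\big(g(z,u)-\mathbf 1[u=z]\big),$$
by (1). So $\Psi$ is a martingale. Since $R(z)\le\Psi$, monotone convergence gives the first claim. At the start of a call, $\Psi=\alpha\sum_{w\to v}g(z,w)/d(w)\le g(z,v)$, which gives the second. ∎

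### A.2 Proof of Lemma 2

Condition on the marks and on the earlier calls. Put $\Phi=X+\sum_u\rho(u)x(u)$. By (1), initially $\Phi=x(v)$. Again by (1), a step at $z$ with residual $\rho$ subtracts $\rho\,x(z)$ and, with probability $q$, adds $\rho\,x(z)/q$. So $\Phi$ is a nonnegative martingale, and is almost surely bounded.

A successful step at an already queried node adds $\max\{\rho,r_z\}\ge r/n$ to $X$, and $X\le\Phi$. There are at most $n$ other successful steps, and at most $n$ unsuccessful steps in a row. Hence the call terminates almost surely, and at that point $\Phi=X_r$.

The conditional variance of a step is $\rho^2x(z)^2(1/q-1)$. It vanishes if $q=1$. If $q<1$, then $1/q=c(z)r_z/w\le r_z/\rho$, so the variance is at most $r_z\,x(z)^2\rho$.

Let $R'(z)$ be the residual removed at $z$ from the first step with $q<1$ onwards. By the orthogonality of martingale increments and Fatou's lemma,
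$$\mathbb E\,(X_r-x(v))^2\le\sum_z r_z\,x(z)^2\,\mathbb E R'(z).$$
Lemma 1 gives $\mathbb ER'(z)\le g(z,v)$. Moreover, at the start of the first step with $q<1$, the largest ratio $W(u)/c(u)$ is below $r$. Since $c(u)\le d(u)$, all residuals are then below $r$. Applying Lemma 1 at that time, together with (2), gives $\mathbb ER'(z)\le r/(1-\alpha)$. ∎

### A.3 Proof of Lemma 3

For $f:V\to\mathbb R$, define $(Af)(z)=\frac\alpha{d(z)}\sum_{z\to w}f(w)$, with value $0$ if $d(z)=0$. The operator $A$ is monotone, and $\|Af\|_\infty\le\alpha\|f\|_\infty$. By (1),
$$\langle f,x\rangle=\langle f,\mathbf 1\rangle+\langle Af,x\rangle.\tag{3}$$

Let $\varphi=\min\{g(\cdot,v),\lambda\}$. Splitting walks at their first arc shows that $Ag(\cdot,v)\le g(\cdot,v)$, and hence $A\varphi\le\varphi$. So $\psi=\varphi-A\varphi$ satisfies $0\le\psi\le\lambda$, and $\varphi=\sum_{\tau\ge0}A^\tau\psi$.

By (3), the numbers $\langle A^\tau\psi,x\rangle$ are nonincreasing in $\tau$, and the first is $\langle\varphi,\mathbf 1\rangle\le x(v)$. By (2), they are also at most $\alpha^\tau\lambda n/(1-\alpha)$. With $\Lambda=\lambda n/((1-\alpha)x(v))$ we obtain
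$$\langle\varphi,x\rangle\le x(v)\sum_{\tau\ge0}\min\{1,\alpha^\tau\Lambda\}\le x(v)\Big(\Big\lceil\frac{\ln_+\Lambda}{\ln(1/\alpha)}\Big\rceil+\frac1{1-\alpha}\Big).$$
The claim follows from $\ln(1/\alpha)\ge1-\alpha$. ∎

### A.4 Proof of Lemma 4

There are $\theta n$ marked nodes in expectation, and each is queried at most once. Every other query outside $B\cup\{v\}$ comes from a successful step at an unqueried node $z\notin B$.

Suppose first that $z$ has an undiscovered marked child. Then the query discovers that child. Over the whole execution, such queries are no more numerous than the marked nodes.

Otherwise, all the $Y(z)$ marked children of $z$ have been queried. Then $c(z)\ge\max\{1,Y(z)\}\ge(1+Y(z))/2$, so the step succeeds with probability at most
$$\frac{2\,d(z)}{r\,(1+Y(z))}\,\rho(z).$$
Given the marks, Lemma 1 bounds the expected number of such queries in Push$(r)$ by
$$\sum_z\frac{2\,d(z)\,g(z,v)}{r\,(1+Y(z))}.$$
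The variable $Y(z)$ is binomial with parameters $d(z)$ and $\theta$, so $\mathbb E[1/(1+Y(z))]\le1/(\theta(d(z)+1))$. The sum therefore has expectation at most $2x(v)/(\theta r)$. Adding over the thresholds $r,2r,4r,\dots$ completes the proof. ∎

### A.5 Proof of Theorem 1

Let $\theta=C\zeta^{-1}\sqrt{p\ln(e/p)}$ for a large constant $C=C(\alpha)\ge1$. If $\theta>1$, query all the ancestors of $v$ and compute $P(v)$ exactly. Otherwise run DilutedPush$(v,B,\theta)$. The cost bound holds in both cases, and it remains to bound the error in the second.

Let $r^*$ be the power of two with
$$\frac{x(v)}{\theta^2n}\le r^*<\frac{2x(v)}{\theta^2n}.$$
By (2), it is one of the thresholds tried. By Lemma 4, the expected number of queries outside $B\cup\{v\}$ up to the end of Push$(r^*)$ is at most $6\theta n$. By Markov's inequality, that call ends before the cutoff with probability at least $9/10$.

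Since $B$ is $p$-complete and $p\ge1/n$, every node $z$ satisfies
$$\mathbb E_B[r_z\,x(z)]\le r\,x(z)\Pr[z\notin B]+\frac rn\,x(z)\le\frac{2rnp}{1-\alpha}.$$
For $r\le r^*$ we have $rn/x(v)\le2/\theta^2$. Lemmas 2 and 3 then give, for the execution without cutoff,
$$\mathbb E\,(X_r-x(v))^2=O\big(r\,n\,p\,x(v)\ln(e/\theta)\big).$$
The thresholds $r\le r^*$ sum to at most $4x(v)/(\theta^2n)$. So the probability that any of them has $|X_r-x(v)|>\zeta x(v)$ is
$$O\Big(\frac{p\ln(e/\theta)}{\zeta^2\theta^2}\Big)=O(C^{-2}),$$
where we used $\theta\ge p$. This is at most $1/10$ for large $C$.

Hence, with probability at least $4/5$, the last completed call has $r\le r^*$ and its result is accurate. ∎

### A.6 Proof of Theorem 2

Perform $t$ walks, each starting at the output of a global query. At each step a walk stops with probability $1-\alpha$. Otherwise it moves to a random child, or is discarded if there is none. Let $B$ be the set of nodes where walks stop, so that $|B|\le t$.

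A walk from $z$ stops at $u$ with probability $f(z)=(1-\alpha)g(z,u)\in[0,1]$, and $\sum_zf(z)=nP(u)$. Suppose $nP(u)\ge s$. The vector $sf/(nP(u))$ then lies in $[0,1]^V$ and sums to $s$, so it is a convex combination of indicators of $s$-element sets. By the covering property, each walk stops at $u$ with conditional probability at least $nP(u)/(st)$. Therefore
$$P(u)\Pr[u\notin B]\le P(u)\,e^{-nP(u)/s}\le s/n.$$
If $nP(u)<s$, then $P(u)\Pr[u\notin B]\le s/n$ trivially. So $B$ is $(s/n)$-complete, and we apply Theorem 1 with fresh coins.

The walks use at most $t/(1-\alpha)$ local queries in expectation. Aborting at $20$ times this number adds at most $1/20$ to the failure probability. ∎

### A.7 Proof of Theorem 3

Put $\kappa=\alpha^2/(8(1+\epsilon)^2)$ and $s_0=\lceil2/\kappa\rceil$. Let $S$ be a set of $s$ nodes with $\mu(S)=m(s)$. The graph $G_0$ contains, outside $S$:

1. a target $v$ with $a=\lfloor\kappa\sqrt{ns}\rfloor$ parents $u_1,\dots,u_a$, each having $\lceil\sqrt{n/s}\rceil-1$ further children that are private sinks;
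2. a target $v_0$ with $\lceil2(1+\epsilon)\kappa s/\alpha\rceil$ parents of outdegree one.

This takes at most $3n/8+3\le n/2$ nodes. All other nodes, including those of $S$, are isolated. The graph $G_i$ is obtained by deleting the arcs from $u_i$ to its sinks and adding an arc from each node of $S$ to $u_i$.

In all these graphs, $2(1+\epsilon)\kappa s<x(v_0)\le4(1+\epsilon)\kappa s$. In $G_0$ we have $x(v)\le1+\kappa s\le2\kappa s$. In $G_i$ we have $x(v)>\alpha^2s>(1+\epsilon)x(v_0)$. So $G_0$ and $G_i$ require opposite rankings. All values of $x$ are at most $2s$, so all scores are at most $2s/n$.

Run the algorithm on $G_0$ and on $G_i$, for uniform $i$, with the same coins and the same outputs of global queries. The answers to $links$ differ only at $S$, at $u_i$, and at the sinks of $u_i$.

On $G_0$, a node of $S$ can be discovered only through a global query, which happens with probability at most $t\,m(s)$. The execution on $G_0$ is independent of $i$, so it queries $u_i$ or one of its sinks with probability at most $Q/a$. If neither event occurs, the two outputs agree and one of them is wrong. Since each is wrong with probability at most $1/3$,
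$$t\,m(s)+Q/a\ge1/3.$$
The theorem follows because $a=\Omega(\sqrt{ns})$. ∎

### A.8 Proof of Theorem 4

The number $s^*$ exists because $m(n)=1$. The query is $(s^*,\lceil\sqrt{ns^*}\rceil)$-covering, so Theorem 2 gives the upper bound.

Since $m(s)\le s/n$, we have $s^*\ge n^{1/3}$. For large $n$, Theorem 3 therefore applies to $s=\lfloor s^*/2\rfloor$. By the minimality of $s^*$, we have $m(s)<1/\sqrt{ns}$. Hence $t\ge\sqrt{ns}/6$ or $Q=\Omega(\sqrt{ns})$. ∎

### A.9 Proof of Theorem 5

We define a distribution on graphs with nodes $v_0,v_1,\dots,v_K$, and a query bound $Q$ of the claimed order. We show that every deterministic helper and deterministic $Q$-query algorithm rank correctly an expected fraction at most $0.6+o(1)$ of the pairs $\{v_0,v_i\}$. Averaging over coins then rules out confidence $2/3$.

We call the helper's sequence $y\in V^b$ the *hint*. We give it to the algorithm at the start, with its nodes counted as discovered. We may assume that, on every hint and every graph, the algorithm queries only discovered nodes and makes at most $Q$ queries. Otherwise we stop it and let it answer arbitrarily.

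**Parameters.** Let $K=2^L$ be the least power of two that is at least $600\,b\ln n$. Let $D=2^h$ be the largest power of two that is at most $\sqrt{K/L}$. Then $1\le h\le L/2$ and $K/D\le2\sqrt{KL}$. For a large constant $C_1=C_1(\alpha,\epsilon)$, put
$$N=\Big\lfloor\frac n{C_1LK}\Big\rfloor,\qquad M=KN,\qquad Q=\Big\lfloor\frac M{4800\sqrt{KL}}\Big\rfloor,\qquad\delta=\frac1L.$$
We have $L=O(\log n)$ and $K=O(n^{2/3}/\log^4n)$. Hence $N\ge n^{1/3}$ for large $n$, and
$$Q=\Theta\Big(\frac n{L^{3/2}\sqrt K}\Big)=\Omega\Big(\frac n{\sqrt b\,\log^2n}\Big).$$
We will also use
$$\frac{2DQ}M\le\delta,\qquad\frac{\delta^2Q}{K\ln n}=\Theta\Big(\frac n{L^{7/2}K^{3/2}\ln n}\Big)\longrightarrow\infty.\tag{4}$$

**The base graph.** Each $v_i$ with $i\ge1$ has $N$ private parents of outdegree one, called its *gates*. There are $M$ gates in all.

There are also $(h+1)M$ *feeders*. Each feeder independently draws a uniform *level* $j\in\{0,\dots,h\}$. It then points to each gate independently with probability $\pi_j=2^j/M$. Let $\Gamma$ denote the levels and arcs of all the feeders.

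A *candidate for $i$* is a feeder of level $0$ whose only child is a gate of $v_i$. Call $\Gamma$ *regular* if, for every $i$:

* there are at least $N/4$ candidates for $i$;
* $F_i\le2LN$, where $F_i$ is the sum, over the feeders having children, of the fraction of their children that are gates of $v_i$.

Both quantities are sums of independent variables in $[0,1]$. The first has mean $N(1-1/M)^{M-1}\ge N/e$. By symmetry, the second has mean at most $(h+1)M/K\le LN$. Chernoff bounds show that $\Gamma$ is regular with probability $1-Ke^{-\Omega(N)}=1-o(1)$.

**The hidden nodes.** The node $v_0$ has $\ell_0=\lceil4(1+\epsilon)LN/\alpha\rceil$ private parents of outdegree one. For each $i\ge1$ we reserve $\ell=\lceil(1+\epsilon)(1+\ell_0)/\alpha^3\rceil$ nodes, called the *leaves of $i$*. Altogether we have used $O(LM)$ nodes, which is at most $n$ for large $C_1$. The remaining nodes are isolated.

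The input distribution is as follows. Draw $\Gamma$ conditioned on being regular. Independently for each $i$, draw a uniform candidate $z_i$ for $i$ and a uniform bit $\beta_i$. If $\beta_i=1$, each leaf of $i$ points to $z_i$. Otherwise the leaves of $i$ are isolated.

If $\beta_i=0$, then
$$x(v_i)=1+\alpha N+\alpha^2F_i\le4LN<x(v_0)/(1+\epsilon).$$
If $\beta_i=1$, then $x(v_i)>\alpha^3\ell\ge(1+\epsilon)x(v_0)$. Ranking $\{v_0,v_i\}$ thus amounts to determining $\beta_i$.

**Few candidates are queried.** A *scenario* consists of a hint, arbitrary feeders $z_1,\dots,z_K$, and bits $\beta_1,\dots,\beta_K$. There are at most $n^b(2n)^K\le n^{3K}$ scenarios. A scenario and any $\Gamma$ define a graph, by attaching the leaves as above. *Run $i$* is the execution of the algorithm on this graph, with the hint of the scenario and targets $\{v_0,v_i\}$.

**Lemma 5.** *With probability $1-o(1)$ over the unconditioned $\Gamma$, in every scenario the $K$ runs together query at most $M/800$ distinct feeders of level $0$.*

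*Proof.* Fix a scenario before drawing $\Gamma$. Call a feeder *ordinary* if it occurs neither in the hint nor among the $z_i$. An ordinary feeder has no parents, so a run can discover it only by querying one of its children.

For $0\le j\le h$, divide the runs into *$j$-blocks* of $2^{h-j}$ consecutive runs. Put $T_j=Q(1+2\delta)^{h-j}$. We show that, with very high probability, for every $j$,
$$\text{each }j\text{-block queries at most }T_j\text{ distinct ordinary feeders of level}\le j.\tag{5}$$
For $j=h$ this is just the bound on the queries of one run.

Fix $j\ge1$ and a $(j-1)$-block. Execute its runs one after another, revealing $\Gamma$ as needed. A query to a gate reveals, for every feeder, whether it points to that gate. A query to a feeder reveals its children, and we reveal its level too. Other queries reveal nothing about $\Gamma$.

Each possible history is an intersection of conditions on individual feeders. So, given the history, the feeders are still independent. About an unqueried feeder we know only which of the queried gates it points to.

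Suppose the block is about to query an ordinary feeder $z$ for the first time. Let $\nu$ be the number of gates it has queried so far, and let $a\ge1$ be the number of those that are children of $z$. The conditional probability that $z$ has level $l$ is proportional to
$$\omega_l=\pi_l^{\,a}(1-\pi_l)^{\nu-a}.$$
Since $\nu\le2^{h-j+1}Q$, (4) gives $\nu\pi_j\le\delta$. For $l<j$ it follows that
$$\frac{\omega_l}{\omega_j}\le2^{l-j}(1-\pi_j)^{-\nu}\le\frac{2^{l-j}}{1-\delta}.$$
Hence $\sum_{l<j}\omega_l\le\omega_j/(1-\delta)$. Given the history, and given that $z$ has level at most $j$, its level is therefore below $j$ with probability at most
$$\frac1{2-\delta}\le\frac{1+\delta}2.$$

Consider the first $\lfloor2T_j\rfloor$ distinct ordinary feeders of level at most $j$ that the block queries, or all of them if there are fewer. The number of these with level below $j$ is stochastically dominated by a binomial with parameters $\lfloor2T_j\rfloor$ and $(1+\delta)/2$. Call the block *bad* if this number exceeds $(1+2\delta)T_j=T_{j-1}$. By Hoeffding's inequality, the block is bad with probability at most $e^{-\delta^2T_j}\le e^{-\delta^2Q}$.

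There are fewer than $K$ blocks to consider in each scenario. By (4), the probability that some block is bad in some scenario is at most
$$n^{3K}K\,e^{-\delta^2Q}=o(1).$$

Suppose no block is bad, and that (5) holds for $j$. A $(j-1)$-block consists of two $j$-blocks, so it queries at most $2T_j$ distinct ordinary feeders of level at most $j$. Since it is not bad, at most $T_{j-1}$ of them have level at most $j-1$. This proves (5) for all $j$, by downward induction.

Finally, $T_0\le Qe^{2h/L}\le eQ$. There are $K/D$ $0$-blocks, and at most $b+K\le2K$ feeders are not ordinary. The number of feeders of level $0$ that are queried is thus at most
$$\frac KD\,eQ+2K\le\frac{2e}{4800}M+\frac{2M}N\le\frac M{800}$$
for large $n$. ∎

**Few bits are learned.** Regularity has probability $1-o(1)$, so the conclusion of Lemma 5 also holds with probability $1-o(1)$ under the input distribution. Fix a regular $\Gamma$ for which it holds, and fix a hint $y$. Only the pairs $(z_i,\beta_i)$ remain random.

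Call $i$ *exposed* if $y$ contains a leaf of $i$. At most $b\le K/100$ indices are exposed, and we reveal their pairs at once. Now execute the $K$ runs in sequence. Whenever a candidate for an unexposed $i$ is queried, we reveal whether it is $z_i$. If it is, we reveal $\beta_i$ and call $i$ *found*.

The leaves of an unexposed $i$ cannot be discovered before $i$ is found. So the history constrains the pair of an unexposed, unfound index only by excluding the candidates already queried. Given the history, $z_i$ is uniform among the remaining candidates, and the bits of all such indices are independent and uniform.

At most $M/800$ distinct candidates are queried. Hence at most $K/100$ indices have $N/8$ or more of their candidates queried. Before an index reaches that number, each new query to one of its candidates finds it with conditional probability at most $8/N$. The number of indices found by such queries is dominated by a binomial of mean at most $K/100$. By a Chernoff bound, it exceeds $2K/100$ with probability at most $e^{-K/300}$. Outside this event, at most $0.04K$ indices are exposed or found.

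The complete history determines all $K$ outputs. Given that history, the outputs for the other indices are correct independently, each with probability $1/2$. By Hoeffding's inequality, more than $0.56K$ of them are correct with probability at most $e^{-K/300}$.

For each fixed hint, then, more than $0.6K$ runs are correct with probability at most $2e^{-K/300}\le2n^{-2b}$. There are $n^b$ hints. With probability $1-o(1)$, no hint at all makes more than $0.6K$ runs correct, and in particular the helper's hint does not. ∎

### A.10 Proof of Theorem 6

Omniscient queries can emulate uniform jumps, and uniform jumps are $\gamma$-honest. So it suffices to prove the upper bound for $\gamma$-honest jumps, while Theorem 5 gives the first lower bound in all three cases.

Ranking two nodes takes a constant number $J$ of calls to the algorithm of Theorem 2. If $b<2J/\gamma$, query all the ancestors of the targets, at cost $n=O_\gamma(n/\sqrt b)$. Otherwise use $t=\lfloor b/J\rfloor$ and $s=\lceil n/(\gamma t)\rceil\le n$ in each call. The local cost is $O_\gamma(b+n\sqrt{\log(2b)/b})$, and the second term dominates because $b\le n^{2/3}$.

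For uniform jumps $m(s)=s/n$. Theorem 3 with $t=b$ and $s=\lfloor n/(7b)\rfloor$ then gives $Q=\Omega(n/\sqrt b)$. ∎
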